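# How Private Is DP-GLMtron? An 11/5 Power Law for Shuffling with Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-GLMtron is a differentially private algorithm for ReLU regression. It shuffles $N$ records, makes one pass with noise multiplier $f$, and releases the average iterate. Its known guarantee, $\varepsilon=\widetilde O(f^{-1}N^{-1/2})$, requires $f\gtrsim1$ and so covers only budgets $\varepsilon=\widetilde O(N^{-1/2})$. We ask how private the algorithm is when $f$ falls below one. With a fixed clipping threshold and $N^{-1/11}\le f\le1$, we prove that its worst-case privacy loss is
$$\varepsilon=f^{-11/5}\,N^{-1/2+o(1)}.$$
The upper bound is independent of the dimension. The matching lower bound needs only five dimensions and a suitable starting point. Amplification by $N^{-1/2}$ therefore survives at polynomially small noise, where it fails if all iterates are released, but the usual noise calibration does not survive. The same law holds for shuffled, averaged noisy SGD on smooth convex Lipschitz losses in every fixed dimension $d\ge4$.

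## 1 Introduction

When a privacy proof stops working, the cause may lie in the proof or in the algorithm. Knowing which tells us whether the algorithm needs to be redesigned.

Ding et al. [6] met this situation in overparameterized ReLU regression. They proved that DP-GLMtron is private with $f=\widetilde O(1/(\varepsilon\sqrt N))$, but only for $\varepsilon=\widetilde O(N^{-1/2})$. For larger budgets they turned to tree aggregation, and later work turned to mini-batches [7]. Their analysis pays for releasing every iterate, although the algorithm releases only the average. This leaves open how much the algorithm actually leaks once $f<1$.

We make three contributions, summarized in Table 1.

**1)** For every $\xi>0$ and $f\le1$, we prove $\varepsilon=\widetilde O(f^{-11/5-\xi}N^{-1/2}+f^{-4}N^{-2/3})$, with polylogarithmic dependence on $1/\delta$ and none on the dimension. The proof decomposes the effect of one record, over many scales, into fluctuations that the noise could have produced.

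**2)** We construct datasets on which $\varepsilon=\widetilde\Omega(f^{-11/5}N^{-1/2})$. They use ordinary ReLU records in a uniformly random order.

**3)** We show that the budget restriction in [6] is necessary for its calibration, up to logarithms. This holds even in one dimension with the starting point zero.

Table 1: Privacy loss of one shuffled pass, omitting logarithms.

| Result | Released | Noise | Upper bound | Lower bound |
|---|---|---|---|---|
| [6, 11] | all iterates | $f\gtrsim1$ | $f^{-1}N^{-1/2}$ | – |
| [9] (DP-SGD) | all updates | $f\ll1/\sqrt{\log N}$ | – | $\Omega(1)$ |
| **This work** | average | $N^{-1/11}\le f\le1$ | $f^{-11/5-\xi}N^{-1/2}$ | $f^{-11/5}N^{-1/2}$ |

## 2 Related Work

**Private ReLU Regression** GLM-tron is due to Kakade et al. [13]. Wu et al. [17] analyzed it in high dimensions, and [6, 7] made it private. Song et al. [14] observed that clipping preserves the convex structure of generalized linear losses.

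**Amplification by Shuffling** The analyses in [8, 11] protect the whole trajectory, as do recent bounds for random allocation [15]. That approach cannot handle small noise [5, 9]. We borrow the swapping argument of [8].

**Amplification by Iteration** Feldman et al. [12] showed that hiding intermediate iterates improves the privacy of the last one; see [1, 3, 18] for refinements. The closest work to ours is Feldman, Koren and Talwar [10, Section 6], who show by example that the average can be much less private than the last iterate. They do not determine the privacy of a shuffled average.

Our proof uses the gradual merging of trajectories from [2, 12]. It also uses a classical idea: a nonexpansive map is nearly affine on a segment whose length it nearly preserves [4].

## 3 Preliminaries

**Notations**: We write $u_+=\max\{u,0\}$ and $\operatorname{clip}_\gamma(v)=v\min\{1,\gamma/\|v\|\}$. The letters $c,C$ denote positive constants that may change between lines, and $N$ is sufficiently large.

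**Definition 3.1** (Differential Privacy). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record.

**Definition 3.2** (DP-GLMtron). Permute the $N$ records uniformly. From a public starting point $w_0\in\mathbb R^d$, compute
$$w_t=w_{t-1}-\eta\Big(\operatorname{clip}_\gamma\big(x_t((x_t^\top w_{t-1})_+-y_t)\big)+2f\gamma g_t\Big),\qquad g_t\sim\mathcal N(0,I),$$
and release $\frac1N\sum_{t=0}^{N-1}w_t$.

**Assumption 3.3** (Step size). Features satisfy $\|x\|\le R$, labels are arbitrary, and $\frac12\le\eta R^2\le1$.

**Remark 1.** This is Algorithm 1 of [6] with a fixed threshold $\gamma$ and a general starting point. The largest step size in [6] corresponds to $\eta R^2=1/2$, where $R$ is their high-probability bound on $\|x\|$. Our upper bound uses only $\eta R^2\le1$.

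## 4 Privacy of DP-GLMtron at Small Noise

**Theorem 4.1** (Privacy Guarantee). *For every $\xi>0$ there is a constant $C$ with the following property. Let $\Delta=\max\{1,1/f\}$ and $0<\delta<1$. For every $d$ and $w_0$, DP-GLMtron is $(\varepsilon,\delta)$-DP with*
$$\varepsilon=C\log^C(N/\delta)\left(\frac{\Delta^{11/5+\xi}}{\sqrt N}+\frac{\Delta^4}{N^{2/3}}\right),$$
*provided this value is at most $1/2$.*

**Remark 2.** The first term dominates when $f\ge N^{-1/11}$. The guarantee remains nontrivial until $f$ is about $N^{-1/6}$.

**Where the Exponent Comes From** The following heuristic guides both proofs. Measure distance in units of the noise, so that one record displaces the iterate by $\Delta$. The noise needs about $\Delta^2$ steps to mask this displacement.

Suppose one coordinate sits in a well of width $r$. Because ReLU is flat on one side, the restoring force can be as small as $1/r$ at every distance. The displacement then lasts $\Delta r$ steps and adds $\Delta^2r$ to the sum of the iterates. The well also adds variance $r^4$ per step to that sum. Among permanent wells $r=1$ is therefore best, and it gives $\varepsilon\approx\Delta^2/\sqrt N$.

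A dataset can do better by storing the displacement in another coordinate and widening the well for only $\Delta r$ out of every $\Delta^2$ steps. The variance per step becomes $1+r^5/\Delta$. Taking $r=\Delta^{1/5}$ gives $\varepsilon\approx\Delta^{11/5}/\sqrt N$.

## 5 Matching Lower Bounds

Shuffling prevents a dataset from scheduling these phases directly. We instead use label noise to drive a random clock, and ReLU records to let the clock widen the well.

**Theorem 5.1** (Privacy Lower Bound). *For every $f\le1$ there is $w_0\in\mathbb R^5$ such that, if DP-GLMtron started at $w_0$ is $(\varepsilon,\delta)$-DP, then*
$$\varepsilon+\delta\ge(\log N)^{-C}\min\{1,\ f^{-11/5}N^{-1/2}\}.$$

**Proposition 5.2** (Zero Initialization). *For $d=1$, $w_0=0$ and every $f>0$, an $(\varepsilon,\delta)$-DP guarantee requires*
$$\varepsilon+\delta\ge(\log N)^{-C}\min\{1,\ (f^{-1}+f^{-2})N^{-1/2}\}.$$

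**Remark 3.** Substitute $f=\widetilde O(1/(\varepsilon\sqrt N))$ and $\delta\le\varepsilon$ into Proposition 5.2. For polynomially small $\varepsilon$ this forces $\varepsilon=\widetilde O(N^{-1/2})$, which is the restriction in [6].

For $f\ge C\sqrt{\log(N/\delta)}$, amplification by shuffling gives $\varepsilon\le C\log(N/\delta)/(f\sqrt N)$ [11; 6, Theorem 4.1]. Combining this with the results above yields the following.

**Corollary 5.3.** *Fix $a\ge2$ and $\delta=N^{-a}$. Let $\varepsilon^*(f)$ be the least $\varepsilon$ for which DP-GLMtron is $(\varepsilon,\delta)$-DP for all $d$ and $w_0$. Then*
$$\varepsilon^*(f)=\begin{cases}f^{-1}N^{-1/2+o(1)},&1\le f\le N,\\ f^{-11/5}N^{-1/2+o(1)},&N^{-1/11}\le f\le1.\end{cases}$$
*For $N^{-1/2}\le\varepsilon\le N^{-3/10}$, the least sufficient noise multiplier is thus $(\varepsilon\sqrt N)^{-5/11}N^{o(1)}$.*

**Remark 4.** The upper bound uses the GLM-tron form only in Lemma A.1(ii). For arbitrary nonexpansive updates that lemma holds with constants depending on $d$, by taking $M=C\sqrt N I$ in its proof. The four-dimensional updates in Appendix D are gradient steps on smooth convex Lipschitz losses. Hence the exponent $11/5$ is also exact for noisy SGD on such losses in every fixed dimension $d\ge4$.

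## 6 Conclusions

Releasing only the average keeps the factor $N^{-1/2}$ in the privacy loss far below the noise level that shuffling alone requires. The dependence on the noise changes from $f^{-1}$ to $f^{-11/5}$ at $f\approx1$.

## Limitations

The bounds match only for $f\ge N^{-5/54}$, and we do not know whether the second term of Theorem 4.1 is needed. For DP-GLMtron started at zero we place the exponent between $2$ and $11/5$. We do not cover the adaptive threshold of [6]. The results are asymptotic, and their logarithmic factors are too large for practical calibration.

## A Supporting Lemmas

Divide the iterates by $2\eta\gamma f$ and flip the sign of the noise. The algorithm becomes $w_t=\Phi_t(w_{t-1})+g_t$, where
$$\Phi_t=\mathrm{id}-b_t,\qquad b_t(w)=e_t\operatorname{clip}_{1/(2f)}\big(h_t(e_t^\top w)_+-\theta_t\big).\tag{1}$$
Records realize every unit vector $e_t$, every $h_t\in(0,\eta R^2]$ and every $\theta_t\in\mathbb R$. The *null record* $x=0$ has $b=0$. Each $\Phi_t$ is nonexpansive, and any two such maps differ pointwise by at most $1/f$. The output is equivalent to $S=\sum_{t=1}^{N-1}w_t$.

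Throughout Appendices A–C we fix an integer $J\ge1/\xi$, on which constants may depend. Put $p=\lceil C\log(N/\delta)\rceil$ with $C$ large. The symbol $\lesssim$ hides factors $p^C$. We may assume $d\le N+1$, since the component orthogonal to all features of two neighboring datasets is independent noise.

Fix an order of the records. Put $m_t=\Phi_t(w_{t-1})$ and $s_t=\sum_{1\le i<t}w_i$, and define the nonexpansive maps
$$T_t(z)=\Phi_t(w_{t-1}+z)-\Phi_t(w_{t-1}).$$
A sequence is *predictable* if its term at time $t$ depends only on $g_1,\dots,g_{t-1}$. A *track* is a predictable sequence of offsets $z_t$. We write $z_t^+=T_t(z_{t-1})$ and call $u_t=z_t-z_t^+$ its *control*. The path $w+z$ is then the run driven by the noise $g+u$.

By nonexpansiveness, a track at distance $r$ from a target track can join it in $k$ steps. It copies the target's control and adds corrections of norm at most $r/k$.

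**Lemma A.1** (Change of measure). *Let $G$ be a bounded functional of the run, and obtain $G^\sharp$ in one of two ways.*

*(i) Replace $g$ by $g+u$, where $u$ is predictable and $\sum\|u_t\|^2\le\varrho^2$.*

*(ii) For $G$ a function of $s_\tau$ and $(w_t)_{t\ge\tau-1}$, with $\tau\ge4$, replace $s_\tau$ by $s_\tau+A$. Here $A$ is a function of $(w_t)_{t\ge\tau-1}$ with $\|A\|\le\varrho\tau/\sqrt N$.*

*If $\varrho\le c/\sqrt p$, then $|\mathbb EG^\sharp-\mathbb EG|\le C\varrho\sqrt p\,(\mathbb E|G|+e^{-p}\|G\|_\infty)$.*

**Proof.** We first find $\Lambda$, not depending on $G$, such that $\mathbb E[G^\sharp\Lambda]=\mathbb EG$ and $\|\log\Lambda\|_{\psi_2}\le C\varrho$, where $\psi_2$ is the sub-Gaussian norm. In case (i), take $\log\Lambda=-\sum\langle u_t,g_t\rangle-\frac12\sum\|u_t\|^2$.

In case (ii), add $a=A/(\tau-2)$ to $w_1,\dots,w_{\tau-2}$. Since $A$ depends only on the other iterates, this preserves Lebesgue measure on paths. It changes $g_t$ by a vector $v_t(a)$. We have $v_1=a$ and $v_t=b_t(w_{t-1}+a)-b_t(w_{t-1})$ for $2\le t\le\tau-1$, with an extra $-a$ at $t=\tau-1$. The ratio of path densities satisfies
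$$\log\Lambda=-Y(a)-\tfrac12\sum\|v_t(a)\|^2,\qquad Y(a)=\sum\langle g_t,v_t(a)\rangle.$$
For deterministic $a,a'$ the vectors $v_t$ are predictable, so $\|Y(a)-Y(a')\|_{\psi_2}\le\|M(a-a')\|$ with $M^\top M=C(I+\sum e_te_t^\top)$. Talagrand's comparison inequality [16, Section 8.6] states that any such process with $Y(0)=0$ satisfies
$$\Big\|\sup_{\|a\|\le r}|Y(a)|\Big\|_{\psi_2}\le Cr\|M\|_F.$$
Here $\|M\|_F\le C\sqrt N$ and $r=2\varrho/\sqrt N$. The quadratic term is at most $C\varrho^2$, which gives the required bound on $\log\Lambda$.

In both cases $\|\Lambda-1\|_p\le C\varrho\sqrt p$. Hölder's inequality and
$$\|G^\sharp\|_{p/(p-1)}\le e\big(\mathbb E|G^\sharp|+e^{-p}\|G\|_\infty\big)\tag{2}$$
prove the claim with $\mathbb E|G^\sharp|$ on the right. Applying that version to $|G|$ lets us replace it by $\mathbb E|G|$. ∎

Let $F:\mathbb R^d\to[\delta,2]$ be smooth with bounded derivatives. Write $U_t(m,s)$ for the expectation of $F(S)$ when the run is restarted with $m_t=m$ and $s_t=s$.

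**Lemma A.2** (Smoothing). *Let $N-t\ge n\ge C$ and $\varrho=n^{-1/6}\|z\|+n^{-1/2}\|A\|\le c/\sqrt p$. Put $U=U_t(m,s)$ and $U'=U_t(m+z,s+A)$. Then $U'\le2U$ and*
$$|U'-U|\lesssim\varrho U,\qquad\|\nabla_sU\|\lesssim n^{-1/2}U,\qquad\|\nabla_sU'-\nabla_sU\|\lesssim\varrho n^{-1/2}U.$$

**Proof.** Join the second run to the first in $k=\lceil n^{1/3}\rceil$ steps. Their partial sums now differ by some $A'$ with $\|A'\|\le\|A\|+k\|z\|$. Hold the offset at $-A'/n'$ for $n'=\lfloor n/4\rfloor$ steps, then return it to zero. Each of these controls has norm at most $2\|A'\|/n'$.

The squared controls sum to at most $C\varrho^2$, and states and sums agree at $t'=t+\lfloor n/2\rfloor$. Lemma A.1(i) for $U_{t'}\ge\delta$ gives the bounds on $U'$, hence also the bound on $\nabla_sU$. For the last bound, apply it to $\langle v,\nabla_sU_{t'}\rangle$ with $\|v\|=1$, whose size is $\lesssim n^{-1/2}U_{t'}$. ∎

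Write $U_t(m,s)=\mathbb E\,G(m+g_t)$, where $G(w)$ is the expectation of $F(S)$ given $w_t=w$ and $s_t=s$. Define the one-step entropy
$$\mathcal E_t(m,s)=\mathbb E\Big[G(m+g_t)\log\frac{G(m+g_t)}{U_t(m,s)}\Big]\in[0,1].$$
Being a Gaussian convolution, $U_t$ is $2$-Lipschitz in $m$.

**Lemma A.3** (Entropy budget). *We have $\sum_t\mathbb E\,\mathcal E_t(m_t,s_t)\lesssim\mathbb EF$. If $\|u\|\le c/\sqrt p$, then*
$$|U_t(m+u,s)-U_t(m,s)|\lesssim\|u\|\sqrt{U_t(m,s)\,\mathcal E_t(m,s)}.$$

**Proof.** The entropies telescope to $\mathbb E[F\log(F/\mathbb EF)]\le\log(2/\delta)\,\mathbb EF$.

For the second claim put $U=U_t(m,s)$ and $\Lambda=e^{\langle u,g_t\rangle-\|u\|^2/2}$. The difference equals $\mathbb E[(G-U)(\Lambda-1)]$, so its square is at most
$$\mathbb E(\sqrt G-\sqrt U)^2\cdot2\,\mathbb E[(G+U)(\Lambda-1)^2].$$
The first factor is at most $\mathcal E_t$, since relative entropy dominates squared Hellinger distance. The second is $\lesssim\|u\|^2U$ by Hölder's inequality and (2). ∎

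## B Decomposing the Effect of One Record

Define
$$L=\Delta^{8/(5J)},\qquad r_j=\Delta L^{-j/2},\qquad\ell_j=\lceil p^2r_j^2\rceil,$$
so that $r_J=\Delta^{1/5}$. We use $\Delta$ only as an upper bound on displacements. Enlarging it by a polylogarithmic factor, we assume $L\ge p^2$.

In this appendix, time runs from the position of the changed record, over $0\le t\le p\ell_0$. Let $k_0$ be the displacement, with $\|k_0\|\le\Delta$. Set $k_t=T_t(k_{t-1})$ for $t\le\ell_0$, and $k_t=(1-1/\ell_0)T_t(k_{t-1})$ afterwards.

**Lemma B.1.** *There is a fixed tree of depth $J$ with $\lesssim1$ nodes. A node of depth $j$ has a deterministic mass $1\le\kappa\lesssim\Delta/r_j$. It also has a track $z$ with $z_0=0$, a residual $\rho$, and a set of active times, all predictable. The root's track is zero. Writing $y$ for a node's track minus its parent's, the following hold on every path.*

*(a) $k_t=\sum_{\text{non-root}}\kappa y_t+\sum_{\text{leaves}}\rho_t$.*

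*(b) $\|y_t\|\le r_j$ and $\kappa\|y_t\|\lesssim\Delta e^{-t/\ell_0}$. The control of $z$ has norm at most $Cr_j/\ell_j$.*

*(c) The number of active times is $\lesssim L\Delta^2/\kappa$. At inactive times, $\kappa(\|y_t\|+\|y_{t-1}\|)\lesssim\Delta e^{-p}$.*

*(d) Every leaf satisfies $\sum_t\|\rho_t\|\lesssim\sqrt L\,\Delta^{11/5}$.*

**Proof.** *Construction.* Put $\beta_j=1-1/\ell_j$, except that $\beta_0=1$ while $t\le\ell_0$. The root has $\kappa=1$ and $\rho=k$.

Consider a node of depth $j<J$, for which inductively $\|\rho_t\|\le2^j\Delta$. Its children have masses $\kappa,2\kappa,4\kappa,\dots$, up to the first that is at least $2^j\Delta/r_{j+1}$. At time $t\ge1$, *select* the lightest child whose mass $\kappa'$ satisfies $\|\rho_t\|\le\kappa'r_{j+1}$.

Fix a child and let $\iota_t$ indicate its selection. Put $\ell=\ell_{j+1}$ and $\vartheta=1-\beta_{j+1}/\beta_j\in[1/(2\ell),1/\ell]$. Start with $y_0=0$, and with $\chi_0=1$ for the lightest child and $\chi_0=0$ for the others. Define
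$$\begin{aligned}\chi_t&=(1-\vartheta)\chi_{t-1}+\vartheta\iota_t,& y_t^+&=T_t(z_{t-1}+y_{t-1})-z_t^+,\\ y_t&=\beta_{j+1}y_t^++\vartheta\iota_t\rho_t/\kappa',&\rho'_t&=\chi_t\rho_t-\kappa'y_t.\end{aligned}$$
The child has track $z'=z+y$ and residual $\rho'$. The values $\chi_t$ sum to one over the children, which proves (a). Moreover,
$$\kappa'\|y_t\|\le(1-1/\ell)\,\kappa'\|y_{t-1}\|+\iota_t\|\rho_t\|/\ell.\tag{3}$$
This gives $\|y_t\|\le r_{j+1}$, $\|y_t-y_t^+\|\le2r_{j+1}/\ell$ and $\|\rho'_t\|\le2^{j+1}\Delta$. It also passes the decay $e^{-t/\ell_0}$ from parent to child. Controls add along the path from the root, so (b) follows.

*An invariant.* Put $\rho_t^+=\rho_t/\beta_j$. We claim that every node has numbers $q_t\ge0$ with $\sum q_t\le C\Delta^2$ such that, for all $x$,
$$\|\kappa(T_t(x)-z_t^+)-\rho_t^+\|^2\le\|\kappa(x-z_{t-1})-\rho_{t-1}\|^2+\kappa q_t.\tag{4}$$
At the root this is nonexpansiveness, with $q=0$. Suppose it holds at a node. Taking $x=z_{t-1}$ shows that
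$$\psi_t:=q_t+(\|\rho_{t-1}\|^2-\|\rho_t^+\|^2)/\kappa\ge0.$$
Since $\|\rho_t\|\le\|\rho_t^+\|$ and $\|\rho_0\|\le\Delta$, we have $\sum\psi_t\le\sum q_t+\Delta^2$.

For a child, write $\chi=\chi_{t-1}$, $Y=x-z_{t-1}$ and $Y^+=T_t(x)-z_t^+$. The construction gives $\rho_t'^+=\chi\rho_t^+-\kappa'y_t^+$. So the two vectors in the child's version of (4) are $\kappa'Y^+-\chi\rho_t^+$ and $\kappa'Y-\chi\rho_{t-1}$. With $\theta=\chi\kappa/\kappa'\in[0,1]$, we have the identity
$$\frac{\|\kappa'Y-\chi\rho\|^2}{\kappa'}=\frac\chi\kappa\|\kappa Y-\rho\|^2+(\kappa'-\chi\kappa)\|Y\|^2-\frac{\chi(1-\theta)}\kappa\|\rho\|^2.$$
Pass from $(Y,\rho_{t-1})$ to $(Y^+,\rho_t^+)$. By (4) and $\|Y^+\|\le\|Y\|$, the right side increases by at most $\chi(\theta q_t+(1-\theta)\psi_t)$. Hence $q'_t=q_t+\psi_t$ works.

Taking $x=z_{t-1}$ in (4) now gives $\|\rho_t\|^2\le Q_t$, where $Q_0=\Delta^2$ and $Q_t=\beta_j(Q_{t-1}+\kappa q_t)$. Summing,
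$$\sum_tQ_t\lesssim\ell_j\kappa\Delta^2.\tag{5}$$

*Active times.* Nodes of mass one are always active. Call a child *heavy* if it is heavier than its parent. For a heavy child put $\omega_t=e^{-(t-t_0)/(4\ell)}$, where $t_0\le t$ is its latest selection time, and put $\omega_t=0$ before its first selection. It is active when $\omega_t\ge e^{-p}$.

At time $t_0$ the parent has $Q_{t_0}>(\kappa'r_{j+1}/2)^2$. At an active time, $t-t_0\le4p\ell\le\ell_j$, so $Q_t\ge Q_{t_0}/4$. By (5), the number of active times is
$$\lesssim\frac{\ell_j\kappa\Delta^2}{(\kappa'r_{j+1})^2}\lesssim\frac{L\Delta^2}{\kappa'}.$$
Every remaining node has the mass of its nearest heavy ancestor, and inherits that ancestor's $\omega$ and active times. The recursion for $\chi$ and (3) show that these nodes and the heavy nodes satisfy $\|\rho_t\|+\kappa\|y_t\|\lesssim\Delta\omega_t$. Since $\omega_{t-1}\le2\omega_t$, this proves (c).

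At a leaf, inactive times contribute negligibly. Cauchy–Schwarz and (5) bound the rest by $\big((L\Delta^2/\kappa)\,\ell_J\kappa\Delta^2\big)^{1/2}$, up to logarithms. This proves (d). ∎

## C Proof of Theorem 4.1

**Reduction.** Generate the permutation by ordering the $N-1$ common records at random, putting the differing record last, and swapping it with a uniform position $\tau$. Condition on the order of the common records. The last record does not affect $S$.

Let $P_0$ be the law of $S$ without a swap. It is the same for both datasets, and expectations below refer to this run. Let $P_\tau$ be the law after the swap, with $P_N=P_0$. It suffices to prove, for either differing record,
$$\frac1N\sum_\tau|P_\tau F-P_0F|\le\frac\varepsilon3P_0F.\tag{6}$$
Indeed, (6) extends by approximation to $F=\mathbf 1_E+\delta$. The expectations under the two datasets are then within a factor $e^\varepsilon$, which implies $(\varepsilon,\delta)$-DP.

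We may assume $\Delta N^{-1/6}\le p^{-C}$ with $C$ large, as otherwise the theorem is vacuous. Put $n_0=p^5\Delta^3\sqrt N\le N/4$.

**Positions near the ends.** For $\tau\le n_0$, Lemma A.2 gives $|P_\tau F-P_0F|\lesssim\Delta N^{-1/6}P_0F$.

For $\tau\ge N-n_0$, join the changed run to the original over $\lceil N^{1/3}\rceil$ steps, stopping early if the run ends. The sums then differ by a function $A$ of $(w_t)_{t\ge\tau-1}$ with $\|A\|\le C\Delta N^{1/3}$. Parts (i) and (ii) of Lemma A.1 give the same bound.

These positions contribute $\lesssim\Delta^4N^{-2/3}P_0F$ to (6).

**A telescoping identity.** Fix any other $\tau$ and put $n=(N-\tau)/2$. Apply Lemma B.1 on the window $W=[\tau,\tau+p\ell_0]$, now indexing by absolute time. Define
$$H_t(z)=U_t(m_t+z,s_t),\qquad a_t=\nabla_sU_t(m_t,s_t),$$
$$R_t(z)=U_t(m_t+T_t(z),s_t+z)-H_t(T_t(z))-\langle a_t,z\rangle.$$
By the Markov property, every track satisfies
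$$\mathbb E[H_{t-1}(z_{t-1})-H_t(z_t)]=\mathbb E\Big[\langle a_t,z_{t-1}\rangle+R_t(z_{t-1})-\big(H_t(z_t)-H_t(z_t^+)\big)\Big].\tag{7}$$
Sum (7) over the window. Take the identity for $k$ minus the one for the zero track. For each non-root node, subtract $\kappa$ times the difference between its identity and its parent's.

The initial values combine to $P_\tau F-P_0F$, and the final values are $\lesssim\Delta e^{-p}$ by (b). Terms with a factor $e^{-p}$ are negligible because $P_0F\ge\delta$. We bound the three remaining kinds of terms using $\mathbb E[\phi_tH_t(0)]=\mathbb E[\phi_tF]$ for predictable $\phi_t$.

*Linear terms.* By (a), only the leaf residuals survive. By (d) and Lemma A.2, they contribute $\lesssim\sqrt L\,\Delta^{11/5}n^{-1/2}P_0F$.

*Remainders.* Write $R_t(z)=\int_0^1\langle\nabla_sU_t(m_t+T_t(z),s_t+\theta z)-a_t,z\rangle\,d\theta$. By Lemma A.2, its Lipschitz constant on $\|z\|\le C\Delta$ is $\lesssim\Delta n^{-2/3}H_t(0)$. Both $\sum\|k_t\|$ and $\sum\kappa\|y_t\|$ are $\lesssim\Delta^3$. The remainders therefore contribute $\lesssim\Delta^4n^{-2/3}P_0F$.

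*Control terms.* We first show that the track $z$ of every node satisfies
$$\mathbb E\,\mathcal E_t(m_t+z_t^+,s_t)\le C\,\mathbb E\,\mathcal E_t(m_t,s_t)+Ce^{-p}.\tag{8}$$
Let $z^0=0,z^1,\dots,z^j=z$ be the tracks on the path from the root, extended by zero before $\tau$. Build a track $\bar z$ that starts on $z^0$. For $i=1,\dots,j$, it leaves $z^{i-1}$ at time $t-1-2\ell_i$, joins $z^i$ within $\ell_i$ steps, and then follows it.

By (b), the squared controls of $\bar z$ sum to at most $C\sum_i r_i^2/\ell_i\le C/p^2$. It ends at $\bar z_{t-1}=z_{t-1}$, and $A=\sum_{i<t}\bar z_i$ has norm at most $Cp^3\Delta^3$. Since $\tau\ge n_0$, Lemma A.1(ii) lets us replace $s_t$ by $s_t+A$ on the left of (8). Lemma A.1(i) then proves (8).

The bound (8) also holds for $k$ when $t>\tau+\ell_0$, by joining $k$ during the preceding $\ell_0$ steps. Before that time the control of $k$ vanishes. Its squared controls sum to at most one.

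At inactive times, the control terms of a node and its parent cancel up to a negligible error, by (c) and the Lipschitz bound on $U_t$. At active times, $\kappa$ times either control has norm at most $\phi_t=C\kappa r_j/\ell_j$. Setting $\phi_t=0$ otherwise, we get
$$\sum_t\phi_t^2\lesssim\frac{\kappa^2}{r_j^2}\cdot\frac{L\Delta^2}\kappa\lesssim\frac{L\Delta^3}{r_j^3}\le L\Delta^{12/5}.$$
Now apply Lemma A.3, the bound $H_t(z_t^+)\le2H_t(0)$, Cauchy–Schwarz and (8). The control terms contribute
$$\lesssim\sqrt L\,\Delta^{6/5}\Big(P_0F\sum_{t\in W}\mathbb E\,\mathcal E_t(m_t,s_t)\Big)^{1/2}.$$

**Averaging over positions.** Each time lies in $\lesssim\Delta^2$ windows. By Cauchy–Schwarz and the entropy budget, the last display averages to $\lesssim\sqrt L\,\Delta^{11/5}N^{-1/2}P_0F$. The averages of $n^{-1/2}$ and $n^{-2/3}$ are $O(N^{-1/2})$ and $O(N^{-2/3})$. Since $\sqrt L\le\Delta^\xi$, this proves (6). ∎

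## D Proofs of the Lower Bounds

We use the normalization (1), with $\Delta=1/f$ and $\lambda=\log^2N$. An $(\varepsilon,\delta)$-DP guarantee bounds the total variation distance between neighboring output laws by $\varepsilon+\delta$.

### D.1 Proof of Proposition 5.2

First take all records null, and replace one by a record with $b\equiv\Delta/2$. The Gaussian sum has variance $\Theta(N^3)$ and moves down by $(N-\tau)\Delta/2$. A half-line test gives total variation at least $c\min\{1,\Delta/\sqrt N\}$. This suffices when $\Delta\le8\lambda$.

Otherwise take identical records with $e=1$, $h=1/2$ and $\theta=\lambda$. With high probability, $|g_t|\le\lambda$ for all $t$ and $|\sum g_t|\le\lambda\sqrt N$. Then $w_t=w_{t-1}/2+\lambda+g_t\in[0,4\lambda]$, so $|S-2\lambda N|\le C\lambda\sqrt N$.

Replace one record by $b\equiv\Delta/2$ and use the same noise. The updates are monotone, so $S'\le S$ always. On the event above, the gap between the runs starts at $\Delta/2-\lambda$ or more and shrinks by at most $2\lambda$ per step. Thus $S-S'\ge c\Delta\min\{\Delta/\lambda,N\}$ when $\tau\le N/2$. Testing with $\operatorname{clip}_{2C\lambda\sqrt N}(S-2\lambda N)$ proves the claim. ∎

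### D.2 Proof of Theorem 5.1

Proposition 5.2 covers $\Delta\le\lambda^{C_0}$ for any fixed $C_0$, so assume $\Delta\ge\lambda^{C_0}$ with $C_0$ large. We may also assume $\Delta\le N^{5/22}$, because the construction remains valid under a larger clipping level.

**Offsets.** In four dimensions we may replace $e^\top w$ in (1) by $e^\top w-\beta$, with $\beta$ depending on the record. To realize this, add a fifth coordinate started at $w^{(5)}$ and use the direction of $(e,-\beta/w^{(5)})$. As $w^{(5)}\to\infty$, the first four coordinates converge pathwise to the run with offsets. Our test function is bounded and continuous, so a large finite $w^{(5)}$ suffices.

**The records.** Set
$$r=\Delta^{1/5},\quad T=\Delta r,\quad B=\Delta/\lambda,\quad D=\Delta/\lambda^3,\quad H=\Delta/\lambda^{10},\quad K=H^2/\lambda^4.$$
Choose $u$ with $\Pr[\mathcal N(0,1)>u]=\pi:=T/\Delta^2$. The four coordinates are $(X,Y,V,\sqrt TZ)$. Here $X$ stores the displacement, $Y$ is the coordinate we test, $V$ limits the width of its well, and $Z$ is the clock. Start at $X=Y=0$, $V=\lambda^4$ and $Z=-uD$.

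Draw the common records independently and uniformly from eight types.

| Type | Update before clipping and privacy noise |
|---|---|
| 1 | $X\leftarrow(1-1/K)X$ |
| 2 | $Z\leftarrow Z-(Z+uD)/T+D\sqrt{2/T-1/T^2}\,\zeta$ |
| 3 | $Y\leftarrow Y-\min\{Y,\lambda^3r\}/r^2$ |
| 4 | $V\leftarrow V-\min\{(V-\lambda^4)/2,\ \lambda^2\}$ |
| 5, 6 | walls $Y\le V$ and $-Y\le V$ |
| 7 | wall $Z\le V$ |
| 8 | wall $X+Z-Y\le B+2H$ |

Here $\zeta$ is standard Gaussian label noise. A *wall* moves the state halfway to its projection on the stated half-space, so it halves the violation. All types have the form (1) with offsets; for types 1 and 2 the kink is placed out of reach.

The differing record is null in one dataset and performs $X\leftarrow X+B$ in the other. After shuffling, it sits at a uniform position $\tau$ in an otherwise i.i.d. sequence. Let $W=[\tau,\tau+\Delta^2]$ for the second dataset and $W=\emptyset$ for the first. Write $S_Y=\sum_tY_t$.

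**A good event.** Let $\hat Z$ be the clock driven by type 2 alone. The following hold with probability at least $1-N^{-10}$.

- **(G1)** On each interval $I$, each coordinate of the summed noise has size at most $\lambda\sqrt{|I|}$, and so does the sum of the $\zeta$'s. If $|I|\ge\lambda$, each type occurs at least $|I|/16$ times.
- **(G2)** For each integer $k\ge1$, every interval of $\lambda k^2$ steps contains a subinterval where the $Y$-noise sums to more than $k$, and one where it sums to less than $-k$.
- **(G3)** After damping by types 1 and 2, the accumulated privacy noise has size at most $H/10$ in $X$ and at most $\lambda^2$ in $Z$. Also $|\hat Z+uD|\le\lambda D$.
- **(G4)** Within any $\Delta^2$ steps, the times with $\hat Z>0$ are covered by $\lambda^C$ intervals of length $T$.

The first three follow from Gaussian and binomial tail bounds, and for (G2) from splitting into independent blocks of length $k^2$.

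For (G4), sample the clock every $T/\lambda^5$ updates. It moves by at most $D/\lambda$ between samples, and a sample exceeds $-2D/\lambda$ with probability at most $C\pi$. Discarding innovations older than $\lambda T$ updates changes it by less than one, and splits the samples into $O(\lambda^6)$ classes of independent variables. Each class has expected count at most one in $\Delta^2$ steps, hence count at most $\lambda$ with the required probability.

We work on this event and repeatedly use the following *halving bound*. Suppose a nonnegative quantity rises by at most $a$ per step and is halved by one of the types. By (G1), it is at most $C\lambda a$ once its initial value has decayed.

**Step 1: global bounds.** We analyze the unclipped run and check at the end that clipping never acts. Walls only raise $V$ and only lower $X$ and $Z$. Hence $V\ge\lambda^4/2$, $Z\le\hat Z+\lambda^2$ and $X\le B+H/10$. Outside the first half of $W$ we have $X\le B/2$.

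Types 3, 5 and 6 move $Y$ toward zero without crossing it, and type 8 only raises it. During $k$ steps with $|Y|\ge\lambda^2r$, type 3 pulls inward by at least $(k-\lambda)\lambda^2/(16r)$, against noise at most $\lambda\sqrt k$. Consequently $Y\ge-2\lambda^2r$ always.

Type 8 can therefore act only when $X>B/2$ and $\hat Z>1.8H$, and it lifts $Y$ to at most $\hat Z-1.8H$. The same inward pull now gives
$$Y_t\le\Big(\max_{\tau\le i\le t}\hat Z_i-1.8H\Big)_++2\lambda^2r\ \text{ in }W,\qquad|Y_t|\le2\lambda^2r\ \text{ outside }W.\tag{9}$$
Walls raise $V$ to at most $\max\{|Y|,Z\}$, so $|Y|,V\le B$, and all violations are $O(B)$.

A wall of type 7 or 8 lowers $Z$ by at most $1/T$ times its violation. Type 2 damps this change by the factor $1-1/T$. Thus
$$\hat Z-Z\le\lambda^2+C\cdot(\text{largest violation of wall 7 or 8 so far}).\tag{10}$$
Every update therefore has norm $O(B)=o(\Delta)$, and clipping never acts.

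**Step 2: quiet times.** Call $t$ *quiet* if $\hat Z\le0$ throughout $[t-\Delta,t]$. Types 7 and 8 are idle on such an interval. After its first $\lambda^2$ steps, the halving bound for walls 5 and 6 gives $|Y|-V\le C\lambda^3$.

These two walls conserve $|Y|+V$, and noise adds at most $2\lambda$ to it per step. Whenever $|Y|+V\ge3\lambda^4$, we have $V\ge\lambda^4+2\lambda^2$, so type 4 removes $\lambda^2$. Since the sum starts at $2B$ or less, $|Y_t|\le4\lambda^4$ at quiet times.

By (G4), at most $\lambda^CT$ of any $\Delta^2$ consecutive steps are not quiet.

**Step 3: the signal.** Take the second dataset and $\tau\le N/2$. Let $\sigma$ be the first time from $\tau$ onward with $\hat Z\ge H$.

The next $K/\lambda^{10}$ steps contain at least $\lambda^{-C}/\pi$ clock samples that are independent after the truncation above. Each exceeds $H$ with probability at least $c\pi$. Also $\Pr[\sigma=\tau]\le\pi$. So $\tau<\sigma\le\tau+K/\lambda^{10}$ with probability at least $\lambda^{-C}$. On this event,
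$$\hat Z_\sigma=H+o(H),\qquad X_\sigma+Y_\sigma\ge B-H/10-o(H).$$

During the next $j_0=\lceil TH^2/D^2\rceil$ clock updates, the drift is $o(H)$ and the innovations have total variance $(2+o(1))H^2$. With probability at least $c$, the clock therefore stays within $H/10$ of the line from $H$ to $5H$. Assume it does.

Walls 5 and 6 remain idle during this ascent, by induction on time. Indeed, while they are idle, the violations of walls 7 and 8 rise by at most $\Delta^{2/5}$ per step, so both are $o(H)$ by the halving bound. Then (10) gives $V\ge\hat Z-o(H)$. Meanwhile (9) gives $|Y|\le(\hat Z-1.6H)_++o(H)<V$.

Wall 8 conserves $X+Y$. Over the ascent, type 3 removes at most $Cj_0\lambda^3/r=o(H)$, and type 1 and the noise also contribute $o(H)$. Therefore
$$X+Y\ge B-H/5,\qquad X+\hat Z-Y\le B+2H+o(H).$$
Subtracting gives $2Y\ge\hat Z-2.3H$. In the last quarter of the ascent $\hat Z\ge3.9H$, so $Y\ge0.8H$. These steps lie in $W$ and contribute at least $cHj_0\ge\lambda^{-C}\Delta^{11/5}$ to $S_Y$.

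**Step 4: the fluctuations.** Define an ideal run with no clipping and with types 1 and 2 exactly linear. Outside $W$, also make type 3 linear and type 8 idle. By Step 1, it agrees with the real run on the good event. Outside $W$, its dynamics are invariant under negating $Y$ and exchanging types 5 and 6.

Let $m$ be the value of $Y$ just before the noise at step $t$. Declare a *renewal* at $t$ with probability $\min\{1,e^{-2mY_t}\}$. The joint density of $Y_t$ and a renewal is the standard normal density at $|m|+|Y_t|$, which is even in each argument.

Call the stretch from one renewal up to the next an *excursion*; the last one ends with the run. If an excursion and its closing renewal avoid $W$, negating $Y$ on it and exchanging types 5 and 6 preserves the law. Let $a_i$ be the sums of $Y$ over these excursions, and let $S_1=S_Y-\sum a_i$. Averaging over signs gives, for every $\Gamma>0$,
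$$\mathbb E\sin(S_Y/\Gamma)=\mathbb E\Big[\sin(S_1/\Gamma)\prod_i\cos(a_i/\Gamma)\Big].\tag{11}$$
The first step is always a renewal, so for the first dataset $S_1=0$ and (11) vanishes.

Outside $W$, on the good event, every sign change is a renewal. By (G2) and (9), each excursion there lasts at most $\lambda^Cr^2$ steps and has $|a_i|\le\lambda^Cr^3$. An entirely quiet excursion has $|a_i|\le\lambda^C$. By (G4), the others occupy at most $\lambda^CNT/\Delta^2$ steps. Since $r^4T=\Delta^2$,
$$\sum_ia_i^2\le\lambda^C\big(N+r^4NT/\Delta^2\big)\le2\lambda^CN.$$
Steps 1 and 2 show that the negative terms of $S_1$ total at most $\lambda^C\Delta^2$ in size, and that $|S_1|\le\lambda^C\Delta^{11/5}\le\lambda^C\sqrt N$.

Choose $\Gamma=\lambda^C\sqrt N$ with $C$ large. On the good event, the product in (11) lies in $[1/2,1]$ and $|S_1|\le\Gamma$. For the second dataset, Step 3 yields
$$\mathbb E\sin(S_Y/\Gamma)\ge\frac{\lambda^{-C}\Delta^{11/5}-\lambda^C\Delta^2}{\Gamma}-O(N^{-10})\ge\lambda^{-C'}\frac{\Delta^{11/5}}{\sqrt N},$$
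because $C_0$ is large. Passing back to the real runs changes both expectations by $O(N^{-10})$. Privacy bounds their difference by $2(\varepsilon+\delta)$ for each choice of the common records, and hence on average. ∎
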